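# A Short Proof of the Error Bounds for Bayesian and Cardinality-Based Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Da Dalt, Scherrer and Perrig introduced three sketches for per-key volume estimation, the CB-, CCA- and CCB-Sketch. They gave an asymptotic sub-Gaussian error bound for the first two and conjectured it for the third. Their analysis of the CCA-Sketch passes through hypergeometric moments and a series of logarithmic and normal approximations.

We derive all three bounds from one algebraic identity and one elementary lemma, with the original constants and without a central limit theorem. The setting is the original one: independent hash collisions, flat priors, a fixed number of counter arrays, many keys per counter, and no dominant key among those not queried. The CCA bound also needs a condition on the queried key, which the original statement leaves implicit. This condition holds for every fixed key of a growing stream, and we show that the bound is false whenever the condition fails.

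## 1 INTRODUCTION

A stream processor often has to report the total volume of a key without having kept a counter for it. Sketches solve this problem by hashing many keys to each counter [5, 7]. The price is collision noise, so a sketch needs a guarantee on how much of this noise reaches its estimates.

Da Dalt, Scherrer and Perrig [6] proposed three sketches with closed-form queries. The *Count-Bayesian Sketch* (CB-Sketch) is linear in the volume counters. The *Cardinality-Count-Average Sketch* (CCA-Sketch) and the *Cardinality-Count-Bayesian Sketch* (CCB-Sketch) also use the number of keys in each counter. Theorems 1 and 2 of [6] give the same tail bound for the CB- and CCA-Sketch, and Conjecture 3 extends it to the CCB-Sketch.

The difficult case is Theorem 2, because the CCA-Sketch divides one random counter by another. In this paper, we avoid computing the distribution, or even the moments, of that ratio. If a suitable constant is subtracted from all volumes, the CCA error in each array is *exactly* the CB error times a factor that tends to 1. A different constant does the same for the CCB-Sketch. Table 1 compares the two analyses.

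**Table 1: Ingredients of the proofs.**

| Sketch | Analysis in [6] | This paper |
|---|---|---|
| CB | Central limit theorem, Gaussian tail bound | Lemma 1, no shift |
| CCA | Conditioning on cardinality, hypergeometric moments, law of total variance, log-transform, linear approximations, log-normal limit, Gaussian tail bound | Lemma 1, shift by a weighted mean |
| CCB | Conjectured | Lemma 1, shift by the mean |

Under the assumptions of [6], which we recall in §2.1 and §3, our contributions are as follows:

- **One short proof:** We obtain the CB and CCA bounds from the inequalities of Markov and Chebyshev (§4, §5.1, §5.2). The CCA bound is proved under a condition on the queried key that every fixed key of a growing stream satisfies.
- **The exact range of the CCA bound:** We show that this condition is also necessary (§5.2.1). Our proof therefore covers every case in which the bound is true.
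- **The conjectured CCB bound:** The same argument proves the bound for the flat-prior CCB-Sketch, with no condition on the volume of the queried key (§5.3).

## 2 BACKGROUND

### 2.1 Problem Definition

A stream assigns a deterministic real volume $a_g$ to each of its $\ell_0$ keys, and we want to estimate $a_f$ for one key $f$. Sums and maxima over $g$ always range over the *other* keys, $g\ne f$. Table 2 lists the notation.

**Table 2: Notation.**

| Symbol | Description |
|---|---|
| $d\ge1$, $w\ge2$ | Number of counter arrays, and counters per array |
| $\ell_1$, $\ell_2$ | Sum of all volumes, and sum of their squares |
| $n=\ell_0-1$ | Number of other keys |
| $\bar a=(\ell_1-a_f)/n$ | Mean volume of the other keys |
| $\mu=(n\bar a+wa_f)/(n+w)$ | Mean volume when $f$ has weight $w$ |
| $S(t)=\sum_g(a_g-t)^2$ | Sum of squares after a shift by $t$ |
| $S=S(0)=\ell_2-a_f^2$ | Unshifted sum of squares, assumed positive |
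| $\kappa=\sqrt{(w-1)/S}$ | Normalization, written $\kappa_f$ in [6] |

Limits refer to a sequence of instances in which $d$ is fixed, while the volumes and $w$ may vary. The hypothesis of [6] is

$$
\ell_0/w\to\infty,\qquad \kappa\max_g|a_g|\to0. \tag{A}
$$

The bound to be proved, for a threshold $\epsilon\ell_1\ge0$, is

$$
\mathbb P\big[|\hat a_f-a_f|\ge\epsilon\ell_1\big]\le2\exp\left(-\frac{\epsilon^2\ell_1^2\,d(w-1)}{2(\ell_2-a_f^2)}\right). \tag{1}
$$

In terms of $Z=\kappa\sqrt d\,(\hat a_f-a_f)$ and $x=\kappa\sqrt d\,\epsilon\ell_1$, it reads

$$
\mathbb P[|Z|\ge x]\le2e^{-x^2/2}. \tag{2}
$$

We say that a sketch **meets the bound** if, for every $x_0$, all sufficiently late instances satisfy (2) for all $x\in[0,x_0]$.

This implies the limit statement of [6], however $\epsilon$ varies with the instance. Indeed, for $x>x_0$ the probability is eventually at most $2e^{-x_0^2/2}$, and $x_0$ is arbitrary. Hence (1) holds up to an additive $o(1)$ that is uniform over all thresholds. Section 5.1.1 shows that (1) cannot hold exactly at all thresholds.

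### 2.2 Previous Approaches

With a flat prior, the CB-Sketch averages the per-array estimator of the $k$-ary sketch of Krishnamurthy et al. [7], who take a median instead. Pan [8] computes the mean and variance of the averaged estimator in the context of local privacy. Ratios of volume to cardinality appear in LOFT [10]. We know of no proof of the CCA bound other than that of [6], and of no proof of the CCB bound.

Our tools are classical. Writing the error of a ratio $v/c$ as $(v-\mu c)/c$ is the standard treatment of ratio estimators in survey sampling [4, 9]. Lemma 1 combines the exponential-moment method of Bernstein and Chernoff [2] with Slutsky's argument for discarding factors that tend to 1. What we add is the observation that all three sketches reduce to one sum, together with the resulting proofs and the exact condition for the CCA-Sketch.

## 3 DATA STRUCTURE AND ALGORITHMS

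### 3.1 Data Structure

Array $i$ distributes the keys over its $w$ counters with a hash function $H_i$. Let $I_{ig}$ indicate the collision $H_i(g)=H_i(f)$. As in the proofs of [6], the $I_{ig}$ are independent Bernoulli variables with mean $1/w$, which is the case for fully random hash functions. The volume and cardinality counters of $f$ in array $i$ are

$$
v_i=a_f+\sum_gI_{ig}a_g,\qquad c_i=1+k_i,\qquad k_i=\sum_gI_{ig}.
$$

### 3.2 Algorithms

With flat priors, the three queries of [6] are

$$
\hat a_f^{CB}=\frac1d\sum_{i=1}^d\frac{wv_i-\ell_1}{w-1},\qquad
\hat a_f^{CCA}=\frac1d\sum_{i=1}^d\frac{(n+w)\,v_i/c_i-\ell_1}{w-1},
$$

$$
\hat a_f^{CCB}=\frac1D\sum_{i=1}^d\left(\frac{nv_i}{k_i}-\ell_1\right),\qquad D=\sum_{i=1}^d\left(\frac n{k_i}-1\right).
$$

If the last query involves a division by zero, it may return any value.

## 4 SHIFTED COLLISION SUMS

This section provides the identity (§4.1) and the lemma (§4.2) on which all three theorems rest.

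### 4.1 The Identity

The variables $\xi_{ig}=(wI_{ig}-1)/(w-1)$ are independent, with mean $0$, variance $1/(w-1)$ and $|\xi_{ig}|\le1$. For a real shift $t$, define

$$
Y_i(t)=\sum_g\xi_{ig}(a_g-t).
$$

Substituting $\sum_gI_{ig}(a_g-t)=v_i-tc_i-(a_f-t)$ and $\sum_g(a_g-t)=n(\bar a-t)$ gives

$$
(w-1)\,Y_i(t)=w(v_i-tc_i)-(n+w)(\mu-t). \tag{3}
$$

We use two further facts. By definition of $\mu$,

$$
(n+w)\mu=\ell_1+(w-1)a_f. \tag{4}
$$

Also, $k_i$ has mean $n/w$ and variance at most $n/w$. Under (A), Chebyshev's inequality therefore gives

$$
\frac{wk_i}{n}\to1\quad\text{and hence}\quad\frac{wc_i}{n+w}\to1\qquad\text{in probability.} \tag{5}
$$

### 4.2 The Tail Bound

**Lemma 1.** *Assume (A). Let $t$ be a deterministic shift, possibly depending on the instance, with $S(t)\le(1+o(1))S$. Let $R_1,\dots,R_d$ be any random variables that tend to $1$ in probability. If*

$$
\hat a_f-a_f=\frac1d\sum_{i=1}^dR_i\,Y_i(t)
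$$

*with probability tending to $1$, then the sketch meets the bound.*

*Proof.* Put $\rho=S(t)/S$, $b_g=\kappa(a_g-t)/\sqrt d$, and $W=\sum_{i,g}b_g\xi_{ig}$. Thus $W$ is what $Z$ would be if all $R_i$ were $1$, and its variance is $\sum_{i,g}b_g^2/(w-1)=\rho$. The Euclidean triangle inequality gives $\sqrt n\,|t|\le\sqrt S+\sqrt{S(t)}$, so

$$
\beta:=\max_g|b_g|\le\kappa\max_g|a_g|+(1+\sqrt\rho)\sqrt{(w-1)/n}. \tag{6}
$$

In particular, $\beta\to0$. From $e^u\le1+u+\tfrac12u^2e^{|u|}$ we obtain, for $x\ge0$,

$$
\mathbb E\,e^{\pm xb_g\xi_{ig}}\le1+\frac{x^2b_g^2e^{x\beta}}{2(w-1)}\le\exp\left(\frac{x^2b_g^2e^{x\beta}}{2(w-1)}\right).
$$

Multiplying over $i$ and $g$ and averaging the two signs yields

$$
\mathbb E\cosh(xW)\le\exp\left(\tfrac12x^2\rho\,e^{x\beta}\right). \tag{7}
$$

With probability tending to $1$, we have $Z-W=d^{-1/2}\sum_i(R_i-1)\,\kappa Y_i(t)$. Each $\kappa Y_i(t)$ has second moment $\rho=O(1)$, so $Z-W\to0$ in probability. Choose numbers $\delta\to0$ with $\mathbb P[|Z-W|>\delta]\to0$.

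If $|Z|\ge x$ and $|Z-W|\le\delta$, then $\cosh(x^2)\le\cosh(xZ)\le e^{x\delta}\cosh(xW)$. By Markov's inequality and (7), uniformly for $x\in[0,x_0]$,

$$
\mathbb P[|Z|\ge x]\le\frac{e^{x\delta}\,\mathbb E\cosh(xW)}{\cosh(x^2)}+o(1)\le\frac{2e^{-x^2/2}}{1+e^{-2x^2}}+o(1).
$$

The last fraction is smaller than $2e^{-x^2/2}$ by a margin that is bounded away from zero on $[0,x_0]$. This margin eventually absorbs the $o(1)$. □

## 5 THEORETICAL ANALYSIS

We now apply Lemma 1 with the shifts $0$, $\mu$ and $\bar a$. Theorems 1, 2 and 3 correspond to Theorem 1, Theorem 2 and Conjecture 3 of [6].

### 5.1 CB-Sketch Analysis

**Theorem 1.** *Under (A), the flat-prior CB-Sketch meets the bound.*

*Proof.* By (3) and (4),

$$
Y_i(0)=\frac{wv_i-\ell_1}{w-1}-a_f.
$$

Apply Lemma 1 with $t=0$ and $R_i=1$. □

#### 5.1.1 Finite Streams.

For this sketch $Z=W$, so the proof also allows $d$ to vary. Moreover, (7) and Markov's inequality give a bound that holds for every instance and every $x\ge0$:

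$$
\mathbb P[|Z|\ge x]\le2\exp\left(-\tfrac12x^2\,(2-e^{x\beta})\right),\qquad\beta=\frac{\kappa\max_g|a_g|}{\sqrt d}.
$$

Some correction to (1) is unavoidable far out in the tail. Take $w=4$ and all $a_g=1$. With probability $4^{-nd}$, all keys collide with $f$ in all arrays, and the error is $n$. For $nd\ge7$, this probability exceeds the value $2e^{-3nd/2}$ given by (1).

### 5.2 CCA-Sketch Analysis

**Theorem 2.** *Under (A), the CCA-Sketch meets the bound whenever*

$$
S(\mu)\le(1+o(1))\,S. \tag{Q}
$$

*Condition (Q) holds if $\kappa a_f=o\big(\sqrt{\ell_0/w}\big)$. In particular, it holds if $f$ is a fixed key of a stream that grows by the addition of new keys.*

*Proof.* At $t=\mu$, identity (3) becomes $(w-1)Y_i(\mu)=w(v_i-\mu c_i)$. Together with (4), this gives

$$
\frac{(n+w)\,v_i/c_i-\ell_1}{w-1}-a_f=\frac{n+w}{w-1}\cdot\frac{v_i-\mu c_i}{c_i}=\frac{n+w}{wc_i}\,Y_i(\mu). \tag{8}
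$$

By (5) and (Q), Lemma 1 applies with $t=\mu$ and $R_i=(n+w)/(wc_i)$. This proves the bound.

For the sufficient conditions, write $\mu=\theta\bar a+wa_f/(n+w)$ with $\theta=n/(n+w)$. The parabola $S(t)$ has its minimum at $\bar a$, so $S(\theta\bar a)\le S$. By the triangle inequality and $w\le2(w-1)$,

$$
\sqrt{S(\mu)}\le\sqrt S+\frac{w|a_f|}{\sqrt n}\le\sqrt S\left(1+\kappa|a_f|\sqrt{2w/n}\right).
$$

Hence $\kappa a_f=o(\sqrt{\ell_0/w})$ implies (Q). Finally, if the stream grows by new keys, then $\max_g|a_g|$ stays bounded away from zero. So (A) forces $\kappa\to0$, and $\kappa a_f\to0$ for a fixed key $f$. □

#### 5.2.1 Comparison to the Original Statement.

Theorem 2 of [6] does not say how $a_f$ behaves in the limit. Its proof does restrict $a_f$ implicitly, since the variance computed there contains a term quadratic in $a_f$ that is dropped in the last step. If $a_f$ may grow arbitrarily with the stream, the statement is false. The next result shows that (Q) excludes only such false cases. It is not used in the proofs of Theorems 1–3.

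**Proposition 1.** *Assume (A). If (Q) fails, then the CCA-Sketch satisfies $\limsup\mathbb P[|Z|\ge x]>2e^{-x^2/2}$ for some fixed $x$.*

*Proof.* We use the following case of Lindeberg's theorem [1, Theorem 27.2]. Consider sums of independent centered variables with total variance $1$. If the summands are bounded in absolute value by numbers tending to $0$, the sums converge in distribution to a standard normal variable $G$.

Define $W$, $\beta$ and $\rho$ as in Lemma 1, with $t=\mu$. Pass to a subsequence on which $\rho\ge\rho_0>1$. Inequality (6) holds for every shift and gives $\beta/\sqrt\rho\to0$, so $W/\sqrt\rho$ converges in distribution to $G$. By (5), (8) and $\mathbb E(\kappa Y_i(\mu))^2=\rho$, we have $(Z-W)/\sqrt\rho\to0$ in probability. Hence $Z/\sqrt\rho$ also converges to $G$, and along the subsequence

$$
\liminf\mathbb P[|Z|\ge x]\ge\mathbb P\big[|G|\ge x/\sqrt{\rho_0}\,\big].
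$$

The logarithm of the right-hand side is asymptotic to $-x^2/(2\rho_0)$ as $x\to\infty$. The right-hand side therefore exceeds $2e^{-x^2/2}$ for large $x$. □

For example, let $w=2$, all $a_g=1$, and $a_f=n$, so that $f$ carries half of the volume. Then (A) holds, but $\mu\to3$ and $\rho\to4$. At $x=3$, the error probability tends to $\mathbb P[|G|\ge1.5]>0.13$, whereas the right-hand side of (2) is below $0.023$.

### 5.3 CCB-Sketch Analysis

**Theorem 3.** *Under (A), the flat-prior CCB-Sketch meets the bound, whatever the volume $a_f$.*

*Proof.* Put $U_i=n/(wk_i)$. By (5) and $w/(w-1)\le2$, we have, in probability,

$$
U_i\to1,\qquad\frac{D}{d(w-1)}=1+\frac{w}{d(w-1)}\sum_{j=1}^d(U_j-1)\to1.
$$

In particular, the query involves no division by zero with probability tending to $1$, and we work on that event.

At $t=\bar a$, identity (3) becomes $(w-1)Y_i(\bar a)=w(v_i-a_f-\bar ak_i)$. Since $\ell_1=a_f+n\bar a$,

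$$
D\,(\hat a_f^{CCB}-a_f)=\sum_{i=1}^d\frac n{k_i}\,(v_i-a_f-\bar ak_i)=(w-1)\sum_{i=1}^dU_i\,Y_i(\bar a). \tag{9}
$$

As $S(\bar a)\le S$, Lemma 1 applies with $t=\bar a$ and $R_i=d(w-1)U_i/D$. □

#### 5.3.1 Comparison to CB-Sketch.

The experiments of [6] show a gain from cardinality information that (1) does not reflect. Identity (9) makes this gain visible, because it shows that the CCB error is unchanged when a constant is added to all volumes. Suppose that $S(\bar a)>0$ and that the centered volumes $a_g-\bar a$ satisfy (A). Applying Theorem 3 to the centered stream then replaces $\ell_2-a_f^2$ in (1) by $\ell_2-a_f^2-n\bar a^2$. The new value is much smaller when the volumes cluster around a nonzero mean.

## 6 CONCLUSION

The errors of the three sketches of [6] are one collision sum evaluated at three shifts, up to weights that tend to $1$. Under the assumptions of [6], a single exponential-moment estimate therefore yields the CB bound, the conjectured CCB bound, and the CCA bound in exactly the range (Q) where it is true. Informative priors and hash families of limited independence lie outside this analysis. For the latter, moment bounds under limited independence [3] are a natural candidate to replace (7).
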